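# The replica potential of equal-power superposition codes has at most two maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**—The behavior of sparse superposition codes on the additive white Gaussian noise channel is summarized by a replica potential, whose shape at finite section size $B$ has so far been read from numerical plots. We determine this shape for equal-power codes with Gaussian coding matrices, for every $B\ge2$, every signal to noise ratio and every rate. We prove that 1) the potential has at most two maxima, and density evolution has at most three fixed points; 2) there is a critical signal to noise ratio, below which there is no transition and above which density evolution misses the global maximum on exactly one interval of rates; 3) the symmetric recursions for dense community detection and Gaussian mixture clustering with $B$ equal groups have at most two nontrivial fixed points, and exactly one above the Kesten–Stigum threshold. All three results follow from a theorem on the inflection points of the minimum mean-square error of $B$ orthogonal signals. The proof uses no numerical computation.

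Sparse superposition codes were introduced by Barron and Joseph [1]. Barbier and Krzakala [2] proposed an Approximate Message Passing (AMP) decoder for them and computed their replica potential. By numerical integration they found a simple picture. The potential has one or two maxima. AMP is blocked when the second maximum appears, and optimal decoding fails when the two have equal height. For $B=2$, both transitions disappear below $\mathrm{snr}\approx20$.

Much of the surrounding theory is now rigorous. Density Evolution (DE) describes AMP [3], [4], and capacity is reached as $B\to\infty$ with power allocation [5] or spatial coupling [6]. The picture at finite $B$ has, to our knowledge, remained an observation. Properties of this kind were taken as hypotheses in the first proofs of the replica formula for linear estimation: at most three stationary points in [7], and a single crossing in [8]. A later proof for scalar signals [9] needs no such hypothesis, but it does not count the transitions. The difficulty is that the potential is a $B$-dimensional integral, and its curvature has to be controlled for all $B$ at once.

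The same integral governs dense community detection [10], [11] and the clustering of Gaussian mixtures [12]. For communities, the predicted transition is continuous for $B\le4$ and of first order for $B\ge5$. The case $B=2$ is treated in [13]. The absence of nontrivial fixed points below the Kesten–Stigum threshold was shown for $B=3$ in [14] and for $B=4$ in [15], as a step toward results on sparse models of large degree; see [16] for $B=3$ at all degrees. These works do not give the number of fixed points for general $B$.

Here we count the fixed points for every $B$. Sec. I fixes the notation. Sec. II states the main theorem and derives the phase diagram of the codes. Sec. III reduces the problem to one solution of the heat equation on the line, and Sec. IV proves the main theorem. Sec. V treats communities and clustering.

## I. Superposition codes

A message $X$ consists of $L$ sections, each equal to one of the basis vectors $e_1,\dots,e_B$ of $\mathbb R^B$. The receiver observes $Y=FX+\xi$. The $M\times LB$ matrix $F$ has independent $\mathcal N(0,1/L)$ entries, and the noise has independent $\mathcal N(0,1/\mathrm{snr})$ entries. At rate $R$, the number of channel uses per section is
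$$\alpha:=M/L=\log_2(B)/R .$$

As $L\to\infty$, a section is seen through an effective Gaussian channel of strength $\gamma$. With $Z$ standard Gaussian in $\mathbb R^B$, put
$$\theta=\gamma e_1+\sqrt\gamma Z,\qquad p_i=\frac{e^{\theta_i}}{\sum_je^{\theta_j}},\qquad q(\gamma)=\mathbb E\,p_1,\qquad m=1-q .$$
The vector $p$ is the posterior mean of the section, and $m=\mathbb E|e_1-p|^2$ is its minimum mean-square error. Since $p_2\le\frac12e^{(\theta_2-\theta_1)/2}$,
$$m(\gamma)\le\tfrac12(B-1)e^{-\gamma/4}.\tag{1}$$

The DE recursion of [2] is
$$E^{t+1}=m(\gamma(E^t)),\qquad\gamma(E)=\frac{\alpha}{1/\mathrm{snr}+E},\qquad E^0=1 .\tag{2}$$
The replica potential, for $E\in[0,1]$ and $\gamma=\gamma(E)$, is
$$\Phi_B(E)=-\frac\alpha2\Big(\log(1/\mathrm{snr}+E)+\frac{1-E}{1/\mathrm{snr}+E}\Big)+\mathbb E\log\sum_ie^{\theta_i-\gamma/2}.$$
By Gaussian integration by parts, the last term has $\gamma$-derivative $q/2$. Hence
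$$\Phi_B'(E)=\frac{\gamma^2}{2\alpha}\big(m(\gamma)-E\big).\tag{3}$$

The replica formula identifies the global maximizer of $\Phi_B$ with the optimal error. We neither use nor prove that identification. Our statements about the codes concern $\Phi_B$ and the recursion (2).

## II. Replica analysis

**Theorem 1.** *For every integer $B\ge2$ we have $q'>0$, and the following hold.*

*(a) The function $(\gamma^2q')'$ has exactly one zero $\gamma_B$ in $(0,\infty)$. It is positive before $\gamma_B$ and negative after it. The zero is simple and $\gamma_B>6$.*

*(b) At every $\gamma>0$ where $q''\ge0$, we have $(\log q')''<0$. Consequently $q''<0$ on $(0,\infty)$ if $B\le4$. If $B\ge5$, then $q''$ changes sign exactly once, from positive to negative.*

Part (a) says that $m$ has exactly one inflection point as a function of the noise variance $1/\gamma$. It determines the phase diagram of the codes.

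**Theorem 2.** *Let $B\ge2$. The number*
$$\mathrm{snr}_c(B):=\big[\gamma_B\,q'(\gamma_B)-m(\gamma_B)\big]^{-1}$$
*is positive and finite.*

*If $\mathrm{snr}\le\mathrm{snr}_c(B)$, then at every rate $\Phi_B$ has a single stationary point. It is the maximum, it depends continuously on $R$, and (2) converges to it.*

*If $\mathrm{snr}>\mathrm{snr}_c(B)$, there are rates $R_{BP}<R_{opt}<R_{sp}$ with the following properties.*

1. *For $R_{BP}<R<R_{sp}$, the stationary points of $\Phi_B$ are two maxima and one minimum. At $R_{BP}$ and $R_{sp}$ they are one maximum and one inflection point. At all other rates there is a single stationary point.*
2. *The low-error maximum is the higher one for $R_{BP}<R<R_{opt}$, and the lower one for $R_{opt}<R<R_{sp}$.*
3. *The limit of (2) is continuous in $R$, except for one jump at $R_{BP}$. It is a global maximizer of $\Phi_B$ if and only if $R\notin[R_{BP},R_{opt})$.*

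*Proof.* Let $A(\gamma)=\gamma(1/\mathrm{snr}+m(\gamma))$. At $\gamma=\gamma(E)$ we have $m-E=(A-\alpha)/\gamma$. So the stationary points of $\Phi_B$, and the fixed points of (2), correspond to the roots of $A=\alpha$. Note that $A(0)=0$, $A(\infty)=\infty$ and
$$A'=1/\mathrm{snr}-\Theta,\qquad\Theta:=\gamma q'-m=-(\gamma m)',\qquad\Theta'=(\gamma^2q')'/\gamma .$$
By Theorem 1(a), $\Theta$ increases strictly from $\Theta(0)<0$ up to $\gamma_B$, and then decreases strictly. Its integral converges by (1), so it decreases to $0$. In particular $\Theta(\gamma_B)>0$.

If $\mathrm{snr}\le\mathrm{snr}_c$, then $A$ is strictly increasing. Otherwise $A'$ has exactly two zeros $\gamma_-<\gamma_+$, and $A$ increases, decreases, and increases again. In that case set
$$R_{BP}=\log_2(B)/A(\gamma_-),\qquad R_{sp}=\log_2(B)/A(\gamma_+).$$
The number and type of the stationary points now follow from (3).

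When there are three roots $\gamma_1<\gamma_2<\gamma_3$, formula (3) shows that the low-error maximum exceeds the other one by
$$\int_{\gamma_1}^{\gamma_3}\frac{\alpha-A(\gamma)}{2\gamma}\,d\gamma .$$
This is negative at $\alpha=A(\gamma_+)$ and positive at $\alpha=A(\gamma_-)$. Its $\alpha$-derivative is $\frac12\log(\gamma_3/\gamma_1)>0$. It therefore vanishes exactly once, which defines $R_{opt}$.

Finally, the map in (2) is increasing, so $E^t$ decreases to the largest fixed point. This corresponds to the smallest root of $A=\alpha$, and the remaining claims follow. ∎

## III. Reduction to one dimension

Primes on $q$ still denote $\gamma$-derivatives. Primes on functions of $(w,\gamma)$ denote $w$-derivatives.

### A. The heat flow of the Gumbel law

Let $z$ be a standard Gaussian variable and put
$$G(w)=\mathbb E\exp\big(-e^{\sqrt\gamma z-w}\big),\qquad g=G' .$$
This is the distribution function of $\sqrt\gamma z+\zeta$, where $\zeta$ is an independent standard Gumbel variable. It does not depend on $B$. It is smooth for $\gamma\ge0$ and solves $2\partial_\gamma G=G''$. It is log-concave in $w$, being a convolution of log-concave functions. A shift of $z$ gives
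$$g(w)=e^{\gamma/2-w}\,G(w-\gamma).\tag{4}$$

Define
$$r=g/G,\qquad\nu=-r',\qquad Q=\nu/r,\qquad s=Q',\qquad\mu=-g'/g,\qquad n=\mu' .$$
From these definitions and (4),
$$Q=r+\mu,\qquad n=\nu+s,\qquad\mu(w)=1-r(w-\gamma),\qquad n(w)=\nu(w-\gamma).\tag{5}$$
Moreover $0<r\le e^{\gamma/2-w}$. Since $r'=-rQ$, every $w$-derivative of $r$ is a polynomial in the shifts $r(w-j\gamma)$, $j\ge0$. All these derivatives are thus bounded for $w\ge0$ and grow at most exponentially as $w\to-\infty$, uniformly for bounded $\gamma$.

The next lemma contains all the inequalities we need about $G$. We obtain them from the maximum principle, in the manner of Li and Yau [17].

**Lemma 1.** *For $\gamma>0$ we have $0<n<1/\gamma$ and $0<Q<1$. The functions $a=-n'/n$ and $b=a'$ satisfy*
$$0\le a(1-Q)\le s\le Q^2(1-Q),\qquad0\le b\le a(1-a),\qquad b'\ge-b .$$
*In particular $0\le a\le Q^2$.*

*Proof.* For a bounded function $\beta$, let $\mathcal L_\beta=2\partial_\gamma-\partial_w^2-2(r-\beta)\partial_w$. Suppose that $J$ is smooth on $\mathbb R\times[0,\Gamma]$, that $|J|\le Ce^{C|w|}$, and that $J\ge0$ at $\gamma=0$. If $(\mathcal L_\beta+c)J\ge0$ for some function $c$ that is bounded below, then $J\ge0$.

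To see this, let $\Omega=e^{C_2\gamma}\cosh(C_1w)$ with $C_1>C$. We have $r\Omega'\le0$ for $w\le0$, and $r$ is bounded for $w\ge0$. So $(\mathcal L_\beta+c)\Omega>0$ when $C_2$ is large. For $\varepsilon>0$, the function $J+\varepsilon\Omega$ is positive at $\gamma=0$ and for large $|w|$. At a first zero it would satisfy $(\mathcal L_\beta+c)(J+\varepsilon\Omega)\le0$, which is impossible. Now let $\varepsilon\to0$.

At $\gamma=0$ we have $r=\nu=e^{-w}$. Log-concavity gives $\nu\ge0$. The heat equation gives $\mathcal L_0r=0$ and $\mathcal L_0\nu=-2\nu^2$. Differentiating in $w$,
$$\begin{aligned}(\mathcal L_0+6\nu)(-\nu')&=0,\\(\mathcal L_0+6\nu)(\nu+\nu')&=4\nu^2,\\(\mathcal L_0+8\nu)(\nu-\nu'')&=6\nu^2+6\nu'^2 .\end{aligned}$$
Therefore $-\nu\le\nu'\le0$ and $\nu''\le\nu$. If $\nu$ vanished at one $w$, it would vanish at all $w$. This is impossible, since $r>0$ and $r(+\infty)=0$. Hence $\nu(w)\ge\nu(0)e^{-|w|}>0$.

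Put $\bar a=-\nu'/\nu$ and $\bar b=\bar a'$. Then $0\le\bar a\le1$ and $\bar b=\bar a^2-\nu''/\nu\ge-1$. The derivatives of $\bar a$ grow at most exponentially. From $\nu=rQ$ we get
$$\bar a=Q-s/Q,\qquad\mathcal L_0Q=-2\nu Q-2Qs .\tag{6}$$
With $\mathcal L=\mathcal L_{\bar a}$, the equation for $\nu$ becomes $\mathcal L\bar a=-4\nu\bar a$. Differentiation and (6) then give
$$\begin{aligned}(\mathcal L+6\nu+2\bar b)\,\bar b&=4\nu\bar a^2,\\(\mathcal L+4\nu)(\bar a-\bar a^2-\bar b)&=2\nu\bar b+4\bar b^2,\\(\mathcal L+8\nu+6\bar b)(\bar b+\bar b')&=(2\nu+14\nu\bar a+4\bar b)\bar b+4\nu\bar a^2(1-\bar a),\\(\mathcal L+4\nu)(\bar a-Q^2)&=6s^2 .\end{aligned}$$
The four functions on which the operators act vanish at $\gamma=0$. Applying the maximum principle in the order listed, all four are nonnegative. Since $a(w)=\bar a(w-\gamma)$, the claims on $b$ follow. By (6), the inequality $\bar a\ge Q^2$ is the same as $s\le Q^2(1-Q)$.

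Finally, (5) gives
$$1-Q(w)=\int_{w-\gamma}^w\nu,\qquad s(w)=\int_{w-\gamma}^w\bar a\,\nu .$$
Because $\nu$ is nonincreasing, $0<\gamma\nu\le1-Q<1$. Because $\bar a$ is nondecreasing, $s\ge a(1-Q)$. ∎

### B. The derivatives of $q$

We abbreviate
$$P=1+Q,\qquad h=\frac{Q+a}{P},\qquad k=2+h,\qquad\chi=\mu+Q^2-kn .$$
By Lemma 1, $0\le h\le Q$. Also $1-h=(1-a)/P$. Differentiating,
$$\chi'=n+2Qs+kan-\frac nP\big(b+(1-h)s\big).\tag{7}$$
Since $0\le b,s\le\frac14$, it follows that
$$0<\chi'\le n+2Qs+kan .\tag{8}$$

Let $\pi$ be the probability density proportional to
$$G(w+\gamma)^{B-2}\,g(w+\gamma)\,g(w)\,P(w).$$
Write $\langle\cdot\rangle$ and $\operatorname{Var}$ for the mean and variance under $\pi$. This density is the only place where $B$ appears.

**Lemma 2.** *We have $q'>0$ and*
$$2(\log q')'=\langle\chi\rangle,\qquad4(\log q')''=\langle nK-P\chi'\rangle+\operatorname{Var}\chi,\tag{9}$$
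*where the function $K$ satisfies*
$$K\le-\mu\Big(1+ka-\frac bP\Big)-a-ka^2-2Q(Q+a)+3b\Big(1+\frac aP\Big)+n\Big(2k+h(1-h)+\frac{4a}P\Big).\tag{10}$$
*Moreover $q'(0)=(B-1)/B^2$ and $(\log q')'(0)=(B-4)/B$.*

*Proof.* Let $\zeta_1,\dots,\zeta_B$ be independent Gumbel variables. By the classical Gumbel-max identity, $p_1$ is the probability, given $\theta$, that $\theta_1+\zeta_1$ is the largest of the $\theta_i+\zeta_i$. Hence
$$m=\int G\rho\,dw,\qquad\rho(w):=\partial_w\big[G(w+\gamma)^{B-1}\big].$$
The heat equation and (5) give $2\partial_\gamma[G(w+\gamma)]=(1+r(w))\,g(w+\gamma)$. So $2\partial_\gamma\rho=((1+r)\rho)'$. Since $1+r=P-\mu$, an integration by parts gives
$$2\frac d{d\gamma}\int\varphi\rho=\int(\mathcal D\varphi-P\varphi')\rho,\qquad\mathcal D:=2\partial_\gamma+\mu\partial_w .\tag{11}$$

Here $\rho=O(e^{-w})$ at $+\infty$, and $\rho$ decays faster than any exponential at $-\infty$. The functions $\varphi$ used below are polynomials in $G$, $1/P$ and the shifts of $r$, and so are their derivatives. They are bounded at $+\infty$ and grow at most exponentially at $-\infty$. These bounds are uniform for $\gamma\in[0,\Gamma]$. This justifies (11) and the limit $\gamma\to0$.

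The heat equation for $g$, together with (6), gives
$$\begin{aligned}2\partial_\gamma\mu&=n'-2\mu n,&2\partial_\gamma n&=n''-2\mu n'-2n^2,\\2\partial_\gamma a&=b'-2(a+\mu)b-4an,&2\partial_\gamma Q&=s'-2\mu s-2\nu Q .\end{aligned}$$
Using $s'=-an+\nu Q-rs$, we obtain
$$\begin{gathered}\mathcal DG=0,\qquad\mathcal Dg=-ng,\qquad\mathcal D\mu=-n(\mu+a),\qquad\mathcal DQ=-nPh,\\\mathcal Dn=n(a^2-b-2n+a\mu),\qquad\mathcal Da=b'-b(\mu+2a)-4an .\end{gathered}$$
The operator $\mathcal D-P\partial_w$ therefore maps $G$ to $-gP$. It maps $gP$ to $gP(\mu P-n-s-hn)$, which equals $gP\chi$. Three applications of (11) give
$$2q'=\int gP\rho,\qquad4q''=\int gP\chi\rho,\qquad8q'''=\int gP\big(\chi^2+\mathcal D\chi-P\chi'\big)\rho .$$
This proves $q'>0$ and (9), with $K=\mathcal D\chi/n$. As $\mathcal Dh=(\mathcal Da+(1-h)\mathcal DQ)/P$, we have
$$K=-(\mu+a)-2Q(Q+a)-k(a^2-b-2n+a\mu)-\frac{b'-b(\mu+2a)-4an}P+nh(1-h).$$
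Now (10) follows from $-b'\le b$ and $k=3-(1-a)/P$.

At $\gamma=0$ we have $r=n=e^{-w}$ and $Q=a=1$. Thus $\chi=2-4r$, and in the variable $r$ the measure $gP\rho\,dw$ is $2(B-1)re^{-Br}dr$. This gives the two initial values. ∎

## IV. Analysis of the inflection points

We bound the variance in (9) by expressions that do not contain $B$. Theorem 1 then reduces to pointwise inequalities, which follow from Lemma 1.

### A. Two variance bounds

Put
$$V(w)=(B-2)\,r(w+\gamma),\qquad H=P^2-2rP-2s .$$
By (4), $(\log\pi)'=V-1+r-\mu+s/P$. Direct computation then gives
$$-(P\pi)'=(H-PV)\pi,\tag{12}$$
$$H'=2(n+Qs+an),\qquad H=2\chi+(1-Q^2)+2(1+h)n .\tag{13}$$
Since $Q$ is nondecreasing, $V'=-Q(w+\gamma)V\le-QV$. In particular $PV$ is nonincreasing, because $s\le Q$.

The first bound below is a weighted Poincaré inequality, obtained by the test-function method of Chen and Wang [18].

**Lemma 3.** *(i) We always have $\operatorname{Var}\chi\le\langle P\chi'^2/H'\rangle$.*

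*(ii) Suppose that $\bar\chi:=\langle\chi\rangle\ge0$. Let $\varphi$ be smooth and nondecreasing, with $\varphi$ and $\varphi'$ bounded at $+\infty$ and of at most exponential growth at $-\infty$. Then*
$$\langle(\chi-\bar\chi)\varphi\rangle\le\tfrac12\langle P\varphi'\rangle .$$

*Proof.* (i) By (12), $\langle H\rangle=\langle PV\rangle$. As $PV$ is nonincreasing,
$$\int_w^\infty(H-\langle H\rangle)\pi=P\pi(w)+\int_w^\infty(PV-\langle PV\rangle)\pi\le P\pi(w).$$
For $x<y$, the Cauchy–Schwarz inequality gives
$$(\chi(y)-\chi(x))^2\le(H(y)-H(x))\int_x^y\chi'^2/H' .$$
Integrate this against $\pi(x)\pi(y)$ over $x<y$. We get
$$\operatorname{Var}\chi\le\int\frac{\chi'(w)^2}{H'(w)}\Big[\int_w^\infty(H-\langle H\rangle)\pi\Big]dw,$$
and (i) follows.

(ii) By (13), $H=2(\chi-\bar\chi)+PT$, where
$$T=(1-Q)+\frac{2(1+h)n}P+\frac{2\bar\chi}P .$$
The three terms are nonnegative, and $h$ is nondecreasing. Their logarithmic derivatives are at least $-s/(1-Q)$, $-a-s$ and $-s$ respectively. By Lemma 1 each of these is at least $-Q$. So $T'\ge-QT$, and $V/T$ is nonincreasing.

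Thus $P(V-T)$ changes sign at most once, from positive to negative. It has mean zero by (12). Consequently
$$2\int_w^\infty(\chi-\bar\chi)\pi=P\pi(w)+\int_w^\infty P(V-T)\pi\le P\pi(w).$$
Multiply by $\varphi'(w)\ge0$ and integrate by parts. ∎

### B. Proof of Theorem 1(a)

*The range $\gamma\le6$.* For $B=2$, the variable $(\theta_1-\theta_2)/2$ is $\mathcal N(\gamma/2,\gamma/2)$. Therefore
$$m=\frac{e^{-\gamma/4}}{2\sqrt{\pi\gamma}}\int e^{-x^2/\gamma}\operatorname{sech}x\,dx,\qquad q'=\frac{e^{-\gamma/4}}{4\sqrt{\pi\gamma}}\int e^{-x^2/\gamma}\operatorname{sech}^3x\,dx,$$
where $\pi$ is here the usual constant. The second formula follows from the heat equation and $\operatorname{sech}-\operatorname{sech}''=2\operatorname{sech}^3$. The last integral has positive $\gamma$-derivative, so
$$(\log(\gamma^2q'))'>\frac3{2\gamma}-\frac14\ge0\qquad\text{for }\gamma\le6 .$$

Increasing $B$ multiplies the density $\pi$ by an increasing function of $w$. Since $\chi$ is increasing, this increases $\langle\chi\rangle$. By (9), $(\gamma^2q')'>0$ on $(0,6]$ for every $B$.

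*The range $\gamma>6$.* We claim that for all $w$,
$$nK-P\chi'+\frac54\,\frac{P\chi'^2}{H'}<\frac14\Big(\chi+\frac4\gamma\Big)^2+\frac8{\gamma^2}.\tag{14}$$

By (8), (13), $s\le n$ and $k\le2+Q$, we have $0<\chi'\le H'$ and
$$\tfrac54\chi'-H'\le n\eta,\qquad\eta:=-\tfrac34+\tfrac Q2+\big(\tfrac12+\tfrac{5Q}4\big)a .$$
So the left side of (14) is at most $n(K+2\eta_+)$. Since $a\le Q^2$, we have $\eta<0$ when $Q\le\frac12$. In all cases,
$$\eta\le-\tfrac14+\tfrac34a+Q^3\le a^2+Q^3 .$$

Next, $3b(1+a/P)\le3a(1-a)(1+a)\le3a$. Put $\delta=3h-h^2+4a/P$, which is at most $4$. Then (10) gives
$$K\le-\mu\Big(1+ka-\frac bP\Big)-2Q^2+2a(1-Q)-2a^2+n(4+\delta).\tag{15}$$

Suppose first that $\mu\ge0$. Then (15) gives $K\le8n-2Q^3-2a^2$. The left side of (14) is thus at most $8n^2<8/\gamma^2$.

Suppose now that $\mu=-x<0$. By (5),
$$xQ=\nu-Q^2=n-s-Q^2 .$$
Hence $Q^2\le n<\frac16$, and $\eta_+=0$. Apply $y^2/4\ge-uy-u^2$ with $y=\chi+4/\gamma$ and $u=(1-Q)n$, and use $1/\gamma>n$. This shows that the right side of (14) is strictly larger than $nK_1$, where
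$$K_1=(1-Q)(x-Q^2+kn)+n(3+6Q-Q^2).$$
By (15),
$$K-K_1\le x(Q+ka)-Q^2-Q^3+2a(1-Q)+n\big[1+\delta-(1-Q)k-6Q+Q^2\big].$$
We have $x(Q+ka)\le xQ(1+kQ)\le n-s-Q^2+kQn$. We also have $2a(1-Q)-s\le Q^2$. Substituting these bounds,
$$K-K_1\le-Q^2+n\Big[2(h-Q)-(Q-h)^2+2Q^2+\frac{4a}P\Big]\le Q^2(6n-1)<0 .$$
This proves (14).

*Conclusion.* At a zero of $(\gamma^2q')'$ we have $\gamma>6$ and $\langle\chi\rangle=-4/\gamma$. Thus
$$\operatorname{Var}\chi=\tfrac54\operatorname{Var}\chi-\tfrac14\big\langle(\chi+4/\gamma)^2\big\rangle .$$
By (9), Lemma 3(i) and (14), we get $4(\log q')''<8/\gamma^2$. Equivalently, $(\log(\gamma^2q'))''<0$.

Every critical point of $\gamma^2q'$ is therefore a nondegenerate maximum, so there is at most one. If there were none, $\gamma^2q'$ would be increasing. Then $m(\gamma)=\int_\gamma^\infty q'$ would be at least a constant multiple of $1/\gamma$ for large $\gamma$, contradicting (1). ∎

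### C. Proof of Theorem 1(b)

Assume $q''\ge0$, so that $\bar\chi\ge0$. Let
$$\ell=2a-a^2,\qquad\varphi=\chi-(2+\ell)n .$$
Then $\varphi'=\chi'+n\big((2+\ell)a-2(1-a)b\big)$, which is positive because $b\le a$. Lemma 3(ii) and $\bar\chi\ge0$ give
$$\operatorname{Var}\chi\le\big\langle(2+\ell)n\chi+\tfrac12P\varphi'\big\rangle .$$
By (9), $4(\log q')''\le\langle nS\rangle$, where
$$S=K-\frac{P\chi'}{2n}+(2+\ell)\Big(\chi+\frac{Pa}2\Big)-P(1-a)b .$$
It suffices to show that $S<0$ everywhere.

Insert (7) and (10), and drop the term $-PQs/n\le0$. Substitute $\mu=Q-r$ and $n=rQ+s$. This gives $S\le c_0+c_1r+c_2s$, with
$$\begin{aligned}c_1&=-1+ka-\frac bP+Qh(1-h)+\frac{4aQ}P-\ell(1+kQ),\\c_2&=(1-h)\Big(h+\frac12\Big)+\frac{4a}P-k\ell,\\c_0&=-\frac{1-Q}2-a\Big[1+2Q+\Big(k+\frac12\Big)(Q+a)\Big]+\ell P\Big(Q+\frac a2\Big)\\&\qquad+b\Big[\frac72+\frac{Q+3a}P-P(1-a)\Big].\end{aligned}$$

*The coefficient $c_1$.* We have $\ell(1+kQ)\ge a(1+kQ)+a(1-a)$ and $Qh(1-h)\le1-a$. From $k\le2+Q$ and $4Q/P\le P$,
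$$k(1-Q)-1+4Q/P\le2-Q^2\le2-a .$$
Hence $c_1\le-1+a(2-a)+(1-a)-a(1-a)=0$.

*The coefficient $c_2$.* Since $4/P\le4-2Q\le4-2a$, we have $4a/P\le2\ell\le k\ell$. So $c_2\le\frac14+\frac1{2P}$. With $s\le Q^2(1-Q)$, this gives
$$c_2s\le\tfrac12Q(1-Q).$$

*The coefficient $c_0$.* The bracket multiplying $b$ is positive, so we may replace $b$ by $a(1-a)$. Expanding in powers of $a$ gives $c_0\le-\frac12(1-Q)+aW$, where
$$\begin{aligned}W&=(1-Q)\Big(\frac32-2Q+\frac QP\Big)+a\Big(2Q-Q^2-\frac{6Q}P\Big)-a^2\Big(\frac4P+\frac{3P}2\Big)\\&\le(1-Q)\Big(\frac32-Q\Big)-a(Q+Q^2).\end{aligned}$$

Together these bounds give $S\le-\frac12(1-Q)^2+aW$. If $Q<\frac12$, then
$$aW\le Q^2\big(\tfrac32-Q\big)(1-Q)\le\tfrac14(1-Q)<\tfrac12(1-Q)^2 .$$
If $Q\ge\frac12$, then
$$aW\le a(1-Q)-\tfrac34a^2\le\tfrac13(1-Q)^2 .$$
In both cases $S<0$, which proves $(\log q')''<0$.

It follows that $\{\gamma>0:q''\ge0\}$ is either empty or an interval starting at $0$, on which $(\log q')'$ decreases strictly. By Lemma 2, it is nonempty exactly when $B>4$. It is bounded, because $q\le1$ and $q'>0$. ∎

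## V. Community detection and clustering

Define the normalized overlap
$$f(\gamma)=\frac{Bq(\gamma)-1}{B-1},\qquad f(0)=0,\qquad f'(0)=1/B .$$
For $B$ groups of equal size, the permutation-symmetric recursions of [11], [12] have the form
$$u^{t+1}=f\Big(\frac{\lambda Bu^t}{1+cu^t}\Big),\qquad\lambda>0,\quad c\ge0 .\tag{16}$$
Dense community detection corresponds to $c=0$, and Gaussian mixtures to $c>0$. The Kesten–Stigum threshold is $\lambda=1$.

**Corollary 1.** *For every $B\ge2$, the recursion (16) has at most two positive fixed points.*

1. *If $\lambda>1$, it has exactly one, which attracts every $u^0>0$.*
2. *If $\lambda\le1$ and $B\le4+2c/\lambda$, it has none.*
3. *If $c=0$ and $B\ge5$, there is $\lambda_*\in(0,1)$ such that it has none for $\lambda<\lambda_*$ and exactly two for $\lambda_*<\lambda<1$.*

*Proof.* Positive fixed points correspond to the zeros of
$$\Delta(\gamma)=f(\gamma)-\frac\gamma{\lambda B-c\gamma}$$
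on $(0,\lambda B/c)$, or on $(0,\infty)$ if $c=0$. We have $\Delta(0)=0$, and $\Delta\to-\infty$ at the right endpoint. The sign of $\Delta'$ is that of $\Xi-\lambda B$, where
$$\Xi=(\lambda B-c\gamma)^2f',\qquad\Xi(0)=\lambda^2B .$$

Wherever $(\log\Xi)'\ge0$ we have $q''\ge0$, and then $(\log\Xi)''<0$ by Theorem 1(b). So $\Xi$ is either strictly decreasing, or first increasing and then decreasing. The first case occurs exactly when
$$(\log\Xi)'(0)=(B-4-2c/\lambda)/B\le0 .$$
Thus $\Delta'$ has at most two zeros, and $\Delta$ has at most two positive zeros.

If $\lambda>1$, then $\Delta'$ is first positive and then negative. This gives item 1, since the map in (16) is increasing. Under the assumptions of item 2, $\Delta'<0$ throughout.

In item 3, the ratio $f(\gamma)/\gamma$ starts at $1/B$, rises above this value, and tends to $0$. Take $1/\lambda_*=B\max_\gamma f(\gamma)/\gamma$. ∎

At $\lambda=1$, the boundary $B=4+2c$ is the one found in [11], [12] by an expansion around $u=0$. Item 2 shows that this local criterion also excludes distant fixed points.

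For communities, uniqueness also justifies the restriction to symmetric overlaps. Let $X_1,\dots,X_L$ be independent and uniform on the $B$ points $e_j-\mathbf 1/B$. The Gaussian community model consists of the observations
$$Y_{ij}=\sqrt{\Lambda/L}\;X_i\cdot X_j+Z_{ij},\qquad i<j,\qquad\Lambda=\lambda B^2,$$
with independent standard Gaussian $Z_{ij}$.

**Corollary 2.** *Suppose that $\lambda>1$ or $B\le4$. Let $u_*$ be the largest fixed point of (16) with $c=0$, which is the limit of (16) from every $u^0>0$. Then*
$$\lim_{L\to\infty}\mathbb E\big(X_1\cdot X_2-\mathbb E[X_1\cdot X_2\mid Y]\big)^2=\frac{B-1}{B^2}(1-u_*^2).$$

*Proof.* We work in the subspace $\mathbf 1^\perp$, where $\mathbb EX_1X_1^T=I/B$. By the finite-rank theorem of Lelarge and Miolane [19], the mutual information satisfies
$$\frac{I(X;Y)}L\to\frac\Lambda4\|I/B\|_F^2-\max_{U\succeq0}\Big\{\psi(\Lambda U)-\frac\Lambda4\|U\|_F^2\Big\}.\tag{17}$$
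Here, with $X'$ an independent copy of $X_1$,
$$\psi(\Gamma)=\mathbb E\log\mathbb E_{X'}\exp\big(X'^T\Gamma X_1+X'^T\Gamma^{1/2}Z-\tfrac12X'^T\Gamma X'\big).$$
The matrix $O(\Gamma)=2\nabla\psi(\Gamma)$ is the second moment of the posterior mean of $X_1$ given $\Gamma^{1/2}X_1+Z$. It lies between $0$ and $I/B$. It is nondecreasing in the semidefinite order, by data processing. By symmetry, $O(\gamma I)=f(\gamma)I/B$.

Replace $\psi(\Lambda U)$ by $\psi(\Lambda U+\varepsilon I)$ in (17), with $\varepsilon>0$. Any maximizer satisfies $U=O(\Lambda U+\varepsilon I)$, since otherwise moving toward the right side would increase the objective. Iterating this monotone map from $0$ and from $I/B$ traps all its fixed points between two scalar ones.

Scalar fixed points solve $\Delta(\gamma)=-\varepsilon/(\lambda B)$. Under our assumptions, the proof of Corollary 1 shows that $\Delta$ is strictly decreasing wherever it is negative. So the solution is unique, and the maximizer is scalar.

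Letting $\varepsilon\to0$, the maximum in (17) may be taken over $U=uI/B$. It equals
$$\max_{u\ge0}\Big\{\frac{B-1}{2B}\int_0^{\lambda Bu}f-\frac{\lambda(B-1)}4u^2\Big\},$$
and its unique maximizer is $u_*$. The limit in (17) is therefore differentiable in $\lambda$, with derivative $(B-1)(1-u_*^2)/4$. The mutual information is concave in $\lambda$, so its derivative converges as well. The I-MMSE relation [20] gives the claim. ∎

## VI. Perspectives

The two-maxima picture of [2] holds at every section size. The same analysis counts the fixed points for community detection and clustering with any number of equal groups. In the proof, $B$ enters only through the factor $G(w+\gamma)^{B-2}$, and this factor always acts in the favorable direction.

Some questions remain. We have not shown how $\mathrm{snr}_c(B)$ and $R_{BP}$ vary with $B$. Our results do not cover unequal powers, non-Gaussian channels or row-orthogonal coding matrices, which lead to different recursions. Finally, the proofs of both parts of Theorem 1 show that the Schwarzian derivative $(\log q')''-\frac12((\log q')')^2$ is negative at the points they concern. We conjecture that it is negative for all $\gamma>0$ when $B\ge3$. This would bound the number of fixed points by three whenever $q$ is composed with a fractional linear map that has no pole in its range.
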